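\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\DeclareMathOperator{\E}{\mathbb{E}}
\renewcommand{\d}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sparse Recovery from Every Row Set\\ of a Gaussian Circulant Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many rows of a Gaussian circulant matrix are needed for sparse
recovery when one generator must serve all sampling sets at once. Let
$g\sim\mathcal N(0,I_N)$, and let $m_K(g)$ be the least $m$ such that basis
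pursuit recovers every $K$-sparse vector $x$ from any $m$ coordinates of
$g*x$. For prime $N$ and $K\leq N^{1/100}$, we prove that with high probability
\[
    m_K(g)=(1+o(1))\Big(\frac4\pi KN^2\log\frac NK\Big)^{1/3}.
\]
For arbitrary $N$, the lower bound persists whenever $N/K$ outgrows every
power of $\log N$, and $O(K^{1/3}N^{2/3}\log^2N)$ rows suffice for every $K$.
The proofs rest on a local Gaussian law for the coordinates of $g*x$ that is
uniform over the $\ell_1$ ball. We obtain it by applying the Brascamp--Lieb
inequality to horizontal slices of the power spectrum of $x$.
\end{abstract}

\section{Introduction}

The restricted isometry property (RIP) of Cand\`es and Tao~\cite{ct05} is the
standard certificate that basis pursuit recovers all $K$-sparse vectors from
$m$ linear measurements. For a partial random circulant matrix, the
measurements are the coordinates of a convolution $g*x$ in a set
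$\Omega\subset\mathbb Z_N$. Rauhut--Romberg--Tropp~\cite{rrt12} proved RIP for
this ensemble with $K^{3/2}$ rows, up to logarithms, and
Krahmer--Mendelson--Rauhut~\cite{kmr14} proved it with
$O(K\log^2(eK)\log^2N)$ rows. For Gaussian generators, Song~\cite{song26}
lowered the requirement to $m\gtrsim K\log^2(eK)\log(2N)\log(em)$. These
results allow any $\Omega$ that is fixed before $g$ is drawn. As Song points
out, this does not mean that one draw of $g$ works for all $\Omega$.

We ask what happens when the quantifiers are exchanged. The filter $g$ is built
once, and an adversary who knows it decides which $m$ samples survive. RIP is
then lost as soon as $m=o(N)$: on the positions of the $m$ smallest values of
$|g_r|$, the normalized first column typically has norm of order $m/N$. We show
that recovery survives much longer, down to the threshold
\begin{equation}
\label{eq:mstar}
    m_*:=\Big(\frac4\pi KN^2\log\frac NK\Big)^{1/3}.
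\end{equation}

The adversary's strategy explains this formula. Take a unit vector $x$ with $K$
equal nonzero entries. The $m$ smallest coordinates of $g*x$ have squared norm
about $\frac\pi6m^3/N^2$. On those rows, the convex hull of the signed columns
contains a ball of squared radius about $2\log(N/m)$. Thus $x$ has a competitor
of smaller $\ell_1$ norm once $\frac\pi6m^3/N^2<2K\log(N/m)$.

The main difficulty is to rule out better strategies. We must bound the number
of zeros of $g*v$ over all compressible $v$, although the $N^2$ matrix entries
contain only $N$ random variables. The key ingredient is a decomposition of a
stationary Gaussian vector into independent layers with nearly flat spectra.
Strongly correlated layers are determined by coarse approximations of $v$, so
their weak concentration is matched by a small union bound. To reach the sharp
constant, we then resample a small part of $g$. This makes the near-zeros of
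$g*v$ obey the large-deviation bound of a Poisson process.

\subsection{Our results}

\begin{definition}[Partial random circulant matrix]
Let $g\sim\mathcal N(0,I_N)$ and $C_gx:=g*x$, where
$(g*x)_r=\sum_{j\in\mathbb Z_N}g_{r-j}x_j$. For $\Omega\subset\mathbb Z_N$
with $|\Omega|=m$, write $R_\Omega$ for the restriction to $\Omega$ and set
$A_\Omega(g):=m^{-1/2}R_\Omega C_g$.
\end{definition}

\begin{definition}[Simultaneous recovery threshold]
A matrix $A$ \emph{recovers $K$-sparse vectors} if every $x\in\mathbb R^N$ with
$\|x\|_0\leq K$ is the unique minimizer of $\|z\|_1$ subject to $Az=Ax$. Let
$m_K(g)$ be the least $m$ such that $A_\Omega(g)$ recovers $K$-sparse vectors
for every $\Omega$ with $|\Omega|=m$.
\end{definition}

Adding rows preserves recovery, and $m_K(g)\leq N$ almost surely because $C_g$
is invertible. In asymptotic statements, $N\to\infty$ and $K$ may depend on $N$.

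\begin{theorem}[Main result, sharp threshold]
\label{thm:sharp}
Suppose that $1\leq K\leq N^{1/100}$ and that $N$ is prime, or more generally
has no prime factor below $100K$. Then $m_K(g)/m_*\to1$ in probability.
\end{theorem}

\begin{theorem}[General dimension and sparsity]
\label{thm:general}
There is a universal constant $C$ such that the following holds for all
$N\geq2$ and $1\leq K\leq N$.
\begin{enumerate}
\item[(i)] If $CK^{1/3}N^{2/3}\log^2N\leq m\leq N$, then with probability at
least $1-N^{-2}$ we have $m_K(g)\leq m$, and moreover
\begin{equation}
\label{eq:stable}
    \|A_\Omega(g)v\|_2\geq\frac{m}{23N}\|v\|_2
    \qquad\text{whenever }|\Omega|=m\text{ and }\|v\|_1\leq3\sqrt K\|v\|_2.
\end{equation}
\item[(ii)] If $\log(N/K)/\log\log N\to\infty$, then
$m_K(g)\geq(1-o(1))m_*$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

Eq.~\eqref{eq:stable} implies the $\ell_2$-robust null space property with
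constants $1/2$ and $23N/m$. By~\cite[Theorem~4.22]{fr13}, recovery is
therefore stable, with noise amplified by $O(N/m)$. The first-column example
shows that this factor cannot be improved.

Both theorems use the following result. For $I\subset\mathbb R$, let
$I^\epsilon$ be its closed $\epsilon$-neighborhood, and let
$\#_I(y):=|\{r:y_r\in I\}|$. Throughout, $Z,Z_1,Z_2,\ldots$ are independent
standard normal variables.

\begin{theorem}[Uniform local law]
\label{thm:local}
There is a universal constant $C$ such that the following holds. Let $N\geq2$,
let $\epsilon,\eta\in(0,1]$, and let $I\subset\mathbb R$ be a Borel set. With
probability at least $1-N^{-2}$, every $x$ with $\|x\|_1\leq1$ satisfies
\begin{align*}
    \#_I(g*x)&\leq(1+\eta)N\Pr[\,\|x\|_2Z\in I^\epsilon\,]
        +C\eta^{-1}\epsilon^{-2}\log^6N,\\
    \#_{I^\epsilon}(g*x)&\geq(1-\eta)N\Pr[\,\|x\|_2Z\in I\,]
        -C\eta^{-1}\epsilon^{-2}\log^6N.
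\end{align*}
\end{theorem}

\paragraph{Comparison with fixed row sets.}
The bounds of~\cite{kmr14,song26} require $m\gtrsim K\log(1/\eta)$ for failure
probability $\eta$. A union bound over row sets therefore requires
$m\gtrsim K\log\binom Nm$, which permits only $O(N/K)$ erasures. By
Theorem~\ref{thm:general}, all but a vanishing fraction of the samples may be
erased when $K=o(N/\log^6N)$. Exchanging the quantifiers nevertheless has a
polynomial price: even for $K=1$, more than $N^{2/3}$ rows are necessary.

\paragraph{Independent rows.}
Adversarial erasures of independent rows have been studied under the names
democracy~\cite{dlbb09} and strong RIP~\cite{vx16}. Han--Xu~\cite{hx17} treat
every fixed erasure ratio for Gaussian matrices. The quantity
$\frac\pi6(m/N)^2$ appears in their estimates, and they propose extending their
norm-preservation results to circulant matrices. The mechanism of our lower
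bound, which selects the smallest coordinates and finds a Euclidean ball over
them, was used by Dirksen--Mendelson--Stollenwerk~\cite[Theorem~1.10]{dms22}
for Gaussian hyperplane tessellations. The ball inclusion that we need is the
quotient property of Wojtaszczyk~\cite{woj10}. All of these works use
independence of the rows.

\paragraph{Convolutions and Fourier ensembles.}
The closest earlier work on the coordinates of $g*x$ is that of
Mendelson--Rauhut--Ward~\cite{mrw18}. To handle random row sets, they show that
a constant proportion of these coordinates is large. We need this for all but
a polynomially small proportion. Approximating different Fourier coefficients
to different accuracies is an idea of Bourgain~\cite{bou14} and
Haviv--Regev~\cite{hr17} for partial Fourier matrices; see~\cite{bik26} for
recent work on that ensemble. Our layers are modeled on reverse water-filling
in rate--distortion theory~\cite{cov06}.

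\paragraph{What remains open.}
We do not prove the sharp upper bound outside the range of
Theorem~\ref{thm:sharp}. For $K\leq N^{1-c}$, the two bounds of
Theorem~\ref{thm:general} differ by a factor $O(\log^{5/3}N)$. For fixed $K$,
the order $m_*$ is correct for every $N$; see Remark~\ref{rem:fixed}.

\section{A uniform local law for Gaussian convolutions}

\paragraph{Notation.}
We write $\widehat x(\xi)=\sum_jx_je^{-2\pi ij\xi/N}$, so that
$\|\widehat x\|_2^2=N\|x\|_2^2$ and
$\|C_x\|_{\mathrm{op}}=\|\widehat x\|_\infty\leq\|x\|_1$. Let
$\Xi:=\{0,\ldots,\lfloor N/2\rfloor\}$. For $\xi\in\Xi$, $P_\xi$ is the
orthogonal projection of $\mathbb R^N$ onto the frequencies $\pm\xi$, and
$P_\Lambda:=\sum_{\xi\in\Lambda}P_\xi$. The standard basis vectors are $e_j$.
The constants $C,c>0$ may change from line to line.
Table~\ref{tab:comparison} compares our argument with the fixed-row argument.

\begin{table}[ht]
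\centering
\caption{The two orders of quantifiers. Logarithmic factors are suppressed.}
\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
\textbf{Step}&\textbf{One fixed row set \cite{kmr14,song26}}&\textbf{All row sets}\\
\hline
Quantity controlled&$\|R_\Omega(g*x)\|_2^2$&Number of small coordinates of $g*x$\\
Decomposition&Differences of net points&Independent spectral layers\\
Concentration&Gaussian chaos&Brascamp--Lieb inequality\\
Row count&$K$&$K^{1/3}N^{2/3}$\\
\hline
\end{tabular}
\end{table}

\begin{lemma}
\label{lem:bl}
Let $(Y_r)_r$ be finitely many jointly Gaussian random vectors whose covariance
$\Sigma$ satisfies $\Sigma\preceq p\operatorname{diag}(\Sigma_{rr})$. For
bounded measurable functions $F_r$ and $H\geq0$, with probability at least
$1-e^{-H}$,
\[
    \sum_rF_r(Y_r)\leq\sum_r\log\E[e^{F_r(Y_r)}]+pH
    \leq\sum_r\E[e^{F_r(Y_r)}-1]+pH.
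\]
\end{lemma}

\begin{proof}
Under this covariance condition, the Brascamp--Lieb inequality in the form of
Chen--Dafnis--Paouris~\cite[Theorem~1(i)]{cdp15} states that
$\E[\prod_rf_r(Y_r)]\leq\prod_r\E[f_r(Y_r)^p]^{1/p}$ for nonnegative measurable
$f_r$. Nonzero means can be absorbed into the $f_r$. Take $f_r=e^{F_r/p}$ and
apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For a small universal $c_0>0$, set
\[
    n_0:=\lfloor c_0\epsilon^2N/\log^3N\rfloor,
    \qquad
    \tau:=\sqrt{n_0/N}\leq\sqrt{c_0}\,\epsilon\log^{-3/2}N.
\]
We may assume that $N$ is large and $n_0\geq1$, since otherwise the error term
exceeds $N$. In particular, $\epsilon\geq N^{-1/2}$.

\emph{Step 1: an approximation with ordered spectrum.}
Let $\tau_j:=2^{-j/2}$ and $J':=\lceil4\log_2N\rceil$. To each $x$ with
$\|x\|_1\leq1$, assign $y_0=0$ and deterministic vectors $y_1,\ldots,y_{J'}$
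with
\[
    \|\widehat x-\widehat y_j\|_\infty\leq\tau_j.
\]
By Maurey's empirical method, $y_j$ can be taken to be an average of
$\lceil C2^j\log N\rceil$ elements of $\{0,\pm e_i\}$: sample them
independently with mean $x$, and apply Hoeffding's inequality at each
frequency. Hence the \emph{$j$-th prefix} $(y_0,\ldots,y_j)$ takes at most
$N^{-20}e^{H_j}$ values, where $H_j:=C2^j\log^2N$.

Define $U_j(\xi):=\min_{i\leq j}(|\widehat y_i(\xi)|+\tau_i)$. Then
$U_0\equiv1$, the sequence $U_j$ is nonincreasing, and
\[
    |\widehat y_j|-\tau_j\leq|\widehat x|\leq U_j\leq|\widehat y_j|+\tau_j.
\]
Successively let $\Lambda_j$ consist of the $2^jn_0$ unused frequencies in
$\Xi$ with the largest values of $U_j$. Break ties by index, and take all
remaining frequencies if there are too few. Let $J$ be the last index with
$\Lambda_J\neq\emptyset$, so that $1\leq J\leq\log_2N$.

Let $x^\circ$ be the real vector whose Fourier coefficient at
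$\xi\in\Lambda_j$ has modulus $U_j(\xi)$ and the phase of $\widehat y_j(\xi)$,
where the phase of $0$ is $1$. These coefficients, and $\Lambda_j$ itself, are
determined by the $j$-th prefix. We have
\begin{equation}
\label{eq:approx}
    |\widehat{x^\circ}-\widehat y_j|\leq\tau_j\ \text{ on }\Lambda_j,
    \qquad
    \|x-x^\circ\|_2^2\leq\frac1N\sum_{j=0}^J2^{j+1}n_0(2\tau_j)^2=8(J+1)\tau^2.
\end{equation}
Let $\sigma$ be $\|x^\circ\|_2$ rounded up to a multiple of $N^{-2}$. Since
$0<\|x^\circ\|_2\leq1$, it takes at most $N^2$ values. By
Eq.~\eqref{eq:approx}, $|\sigma-\|x\|_2|\leq\epsilon/\log N$, and therefore
\begin{equation}
\label{eq:variance}
    \Pr[\,\|x\|_2Z\in I\,]-1/N\leq\Pr[\sigma Z\in I^{\epsilon/2}]
    \leq\Pr[\,\|x\|_2Z\in I^\epsilon\,]+1/N.
\end{equation}

\emph{Step 2: independent layers.}
Put $t_j:=\min_{\Lambda_j}U_j$ for $j<J$, and $t_J:=0$. If $\xi\in\Lambda_i$
with $i>j$, then $|\widehat{x^\circ}(\xi)|=U_i(\xi)\leq U_j(\xi)\leq t_j$. In
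particular, $1=t_0\geq t_1\geq\cdots\geq t_J$. Realize $g=W(1)$ for a standard
Brownian motion $W$ in $\mathbb R^N$, and define
\[
    X_j:=\sum_{\xi\in\Xi}C_{x^\circ}P_\xi
    W\Big(\big(1-t_j^2/|\widehat{x^\circ}(\xi)|^2\big)_+\Big),
    \qquad0\leq j\leq J.
\]
Then $X_0=0$ and $X_J=g*x^\circ$. Only frequencies in
$\Lambda_0\cup\cdots\cup\Lambda_j$ contribute to $X_j$, so $X_j$ depends on $x$
only through the $j$-th prefix.

The processes $P_\xi W$ are independent Brownian motions. Hence $X_j-X_{j-1}$
is independent of $X_{j-1}$, and its covariance is the circulant matrix
\[
    \sum_{\xi\in\Xi}\Big[(|\widehat{x^\circ}(\xi)|^2-t_j^2)_+
    -(|\widehat{x^\circ}(\xi)|^2-t_{j-1}^2)_+\Big]P_\xi.
\]
Its eigenvalues lie in $[0,t_{j-1}^2-t_j^2]$, and the upper endpoint is
attained on all of $\Lambda_{j-1}$. Each diagonal entry is the average
eigenvalue. Thus Lemma~\ref{lem:bl} applies to this increment with
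$p_j:=N/(2^{j-1}n_0)$. We add a last layer
\[
    X_{J+1}:=X_J+(\sigma^2-\|x^\circ\|_2^2)^{1/2}g',
    \qquad p_{J+1}:=1,
\]
where $g'$ is an independent standard Gaussian vector. For all
$1\leq j\leq J+1$, we have $p_jH_j\leq CN\log^2N/n_0$.

Let $f:=\exp(\pm\eta\mathbf 1_{I^{\epsilon/2}})$ and
$f_j(t):=\E[f(t+(\sigma^2-v_j)^{1/2}Z)]$, where $v_j$ is the variance of a
coordinate of $X_j$. Conditionally on $X_{j-1}$, Lemma~\ref{lem:bl} gives
\[
    \sum_r\log f_j((X_j)_r)\leq\sum_r\log f_{j-1}((X_{j-1})_r)+p_jH_j
\]
except with probability $e^{-H_j}$. Take a union bound over $j$, the $j$-th
prefix, $\sigma$, and the sign. Summing over $j$ gives, for all $x$,
\begin{equation}
\label{eq:layers}
    \pm\eta\,\#_{I^{\epsilon/2}}(X_{J+1})
    \leq N(e^{\pm\eta}-1)\Pr[\sigma Z\in I^{\epsilon/2}]+C\epsilon^{-2}\log^6N.
\end{equation}

\emph{Step 3: the remainder.}
Let $w_{-1}:=0$, $w_j:=P_{\Lambda_0\cup\cdots\cup\Lambda_j}(y_j-x^\circ)$, and
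$h_j:=w_j-w_{j-1}$. Then
\[
    x-x^\circ=(x-y_{J'})+\sum_{j=0}^{J'}h_j,
    \qquad
    \|\widehat h_j\|_\infty\leq3\tau_j,
    \qquad
    \|h_j\|_2\leq6\tau.
\]
The first bound uses Eq.~\eqref{eq:approx} on $\Lambda_j$ and
$|\widehat y_j-\widehat y_{j-1}|\leq3\tau_j$ on the earlier blocks. The second
holds because $\widehat h_j$ has at most $2^{j+2}n_0$ nonzero entries.

Let $b:=C\tau\sqrt{\log N}$. The Euclidean distance from $g*h_j$ to $[-b,b]^N$
is a $3\tau_j$-Lipschitz function of $g$ with median zero. By Gaussian
concentration, it exceeds $3\tau_j\sqrt{2H_j}=C\log N$ with probability at most
$e^{-H_j}$. Since $h_j$ is determined by the $j$-th prefix, a union bound covers
all $x$ and $j$. We may also assume that $\|g\|_2\leq N^2$, which gives
$\|g*(x-y_{J'})\|_2\leq1$, and that $\|g'\|_\infty\leq4\sqrt{\log N}$, which
gives $\|X_{J+1}-X_J\|_\infty\leq\epsilon/8$.

If $c_0$ is small, then $(J'+1)b\leq\epsilon/8$. Thus $g*x-X_{J+1}$ lies within
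distance $C\log^2N$ of $[-\epsilon/4,\epsilon/4]^N$, and at most
$C\epsilon^{-2}\log^4N$ of its coordinates exceed $\epsilon/2$ in modulus. The
theorem now follows from Eq.~\eqref{eq:variance}, Eq.~\eqref{eq:layers}, and
$e^{\pm\eta}-1\leq\pm\eta+\eta^2$. The discarded events have total probability
at most $N^{-2}$.
\end{proof}

\section{Threshold bounds for general dimension and sparsity}

By~\cite[Theorem~4.5]{fr13}, a matrix $A$ fails to recover $K$-sparse vectors
exactly when there are a unit vector $v\in\ker A$ and a set $S$ with
$|S|\leq K$ such that
\begin{equation}
\label{eq:nsp}
    \|v_{S^c}\|_1\leq\|v_S\|_1\leq\sqrt K.
\end{equation}
The second inequality is automatic by Cauchy--Schwarz.

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
Let $\mathcal T:=\{x:\|x\|_1\leq3\sqrt K,\ \|x\|_2\geq4/5\}$, and fix
$b\in(0,1]$. Apply Theorem~\ref{thm:local} to $x/(3\sqrt K)$ with
$\epsilon=b/(3\sqrt K)$, $I=[-\epsilon,\epsilon]$, and $\eta=1$. With
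probability at least $1-N^{-2}$,
\begin{equation}
\label{eq:smallball}
    \#_{[-b,b]}(g*x)\leq4Nb+CKb^{-2}\log^6N
    \qquad\text{for all }x\in\mathcal T.
\end{equation}
For $b=m/(16N)$, the assumption on $m$ makes the right side at most $m/2$. So
every $\Omega$ of size $m$ contains at least $m/2$ rows with $|(g*x)_r|>b$,
which gives Eq.~\eqref{eq:stable}. A unit vector satisfying Eq.~\eqref{eq:nsp}
lies in $\mathcal T$, and hence is not in the kernel of any such $A_\Omega(g)$.
\end{proof}

For the sharp estimates, we associate with $m$ the parameters
\[
    a:=\sqrt{\frac\pi2}\,\frac mN,
    \qquad
    \ell:=\log\frac Nm.
\]
If $N/K\to\infty$ and $m/m_*\to\gamma\in(0,\infty)$, then $a\to0$ and
$\ell=(\frac13+o(1))\log(N/K)$. Eq.~\eqref{eq:mstar} then gives
\begin{equation}
\label{eq:balance}
    ma^2/3=(\gamma^3+o(1))\,2K\ell.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
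Fix $\kappa\in(0,1)$ and let $m:=(1-\kappa)m_*$. Fix $x$ with $K$ entries equal
to $K^{-1/2}$ and the rest zero, and let $\Omega:=\{r:|(g*x)_r|\leq a\}$. With
probability $1-o(1)$,
\[
    |\Omega|=(1+o(1))m,
    \qquad
    \|R_\Omega C_gx\|_2^2=(1+o(1))ma^2/3.
\]
Indeed, the functions $f(t)=\mathbf 1_{|t|\leq a}$ and
$f(t)=(t/a)^2\mathbf 1_{|t|\leq a}$ have $N\E[f(Z)]$ asymptotic to $m$ and
$m/3$. Both claims follow from Lemma~\ref{lem:bl} with $p=K$, $F_r=\pm\eta f$,
$\eta=(K/m)^{1/3}\to0$, and $H=1/\eta$.

Let $\lambda:=\sqrt{2(1-\kappa)\ell}$. The transpose $C_g^*$ is also a Gaussian
circulant matrix. With probability $1-o(1)$, every unit vector $u$ with
$\|u\|_0\leq2m$ satisfies
\[
    \#_{[\lambda,\infty)}(C_g^*u)
    \geq\frac N2\Pr[Z\geq\lambda+1]-Cm\log^6N
    =m\big(e^{(\kappa-o(1))\ell}-C\log^6N\big)>0.
\]
The first inequality is Theorem~\ref{thm:local} for $u/\sqrt{2m}$, with
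$\epsilon=1/\sqrt{2m}$ and $\eta=1/2$. The last uses
$\ell/\log\log N\to\infty$. In particular,
$\|C_g^*u\|_\infty\geq\lambda\|u\|_2$ for all $u$ supported on $\Omega$, even
though $\Omega$ depends on $g$. By duality, the image of the $\ell_1$ unit ball
under $R_\Omega C_g$ contains the centered Euclidean ball of radius $\lambda$.
Hence some $z$ satisfies $R_\Omega C_gz=R_\Omega C_gx$ and
\[
    \|z\|_1^2\leq(1+o(1))\frac{ma^2}{3\lambda^2}
    =((1-\kappa)^2+o(1))K<\|x\|_1^2,
\]
where the equality is Eq.~\eqref{eq:balance}. Therefore $m_K(g)>|\Omega|$.
Since $\kappa$ is arbitrary, this completes the proof.
\end{proof}

\section{A Poisson bound and the sharp constant}

It remains to prove the upper bound in Theorem~\ref{thm:sharp}, whose
hypotheses we now assume. Fix $\kappa>0$ and a large integer $M$. Let
$m:=\lceil(1+\kappa)m_*\rceil$, define $a$ and $\ell$ as above, and set
\[
    q:=M^2,\qquad
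    \Delta:=\frac{a^2}{M\sqrt K},\qquad
    L:=\frac{\sqrt K}{\Delta}=\frac{MK}{a^2},\qquad
    Q:=N^{1/100}.
\]
For large $N$, we have $K\leq Q$, $a\leq Q^{-32}$, and
$N^{2/3}\leq m\leq Q^{67}\log N$. Eq.~\eqref{eq:balance} gives
$L\asymp m/\log N$. In this section, constants and $o(\cdot)$ terms may depend
on fixed parameters such as $\kappa$ and $M$, but they are uniform over all
vectors and row sets.

We first discretize a kernel vector by a variant of Maurey's method;
compare~\cite{lm17}.

\begin{lemma}[Rounding]
\label{lem:round}
With probability $1-o(1)$, the following holds. If $|\Omega|=m$ and
$A_\Omega(g)$ fails to recover $K$-sparse vectors, then some
$w\in\Delta\mathbb Z^N$ satisfies $\|R_\Omega(g*w)\|_2^2\leq9ma^2/M$ and
\begin{equation}
\label{eq:w}
    \|w\|_1\leq3\sqrt K,\qquad
    |\|w\|_2-1|\leq10a,\qquad
    \sum_j\min\{|w_j|/\Delta,q\}\leq(1+11a)L.
\end{equation}
\end{lemma}

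\begin{proof}
Let $h_j:=g_j^2-1$. By Bernstein's inequality,
$\|\widehat h\|_\infty\leq C\sqrt{N\log N}$ with probability $1-o(1)$. Fix such
a $g$, and take $v$ and $S$ as in Eq.~\eqref{eq:nsp}. Round each $v_j$
independently to an adjacent multiple $w_j$ of $\Delta$, with $\E[w_j]=v_j$.
Then $\E[|w_j|]=|v_j|$ and $\operatorname{Var}(w_j)\leq\Delta^2\nu_j$, where
$\nu_j:=\min\{1,|v_j|/\Delta\}$ satisfies $\|\nu\|_2^2\leq\|\nu\|_1\leq2L$.
Therefore
\[
    \E_w[\|R_\Omega(g*w)\|_2^2]
    \leq\Delta^2\langle\mathbf 1_\Omega,(1+h)*\nu\rangle
    \leq\Delta^2\big(2mL+\|\widehat h\|_\infty\sqrt{2mL}\big)
    \leq3ma^2/M.
\]
The first inequality uses $R_\Omega(g*v)=0$. The last uses $N\log N=o(mL)$ and
$L\Delta^2=a^2/M$. Moreover, $\E[\|w-v\|_2^2]$ and the variances of $\|w\|_1$
and $\|w_{S^c}\|_1$ are at most $2a^2$. By Markov's and Chebyshev's
inequalities, some realization satisfies the stated bound on $R_\Omega(g*w)$
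together with
\[
    \|w-v\|_2\leq10a,\qquad
    \|w\|_1\leq2\sqrt K+10a,\qquad
    \|w_{S^c}\|_1\leq\sqrt K+10a.
\]
The coordinates in $S$ contribute at most $qK\leq aL$ to the sum in
Eq.~\eqref{eq:w}.
\end{proof}

Next we show that small coordinates rarely come in pairs. This is the only step
that uses the prime factors of $N$. Set
\[
    a_1:=aQ^3,\qquad\theta:=Q^{-6},\qquad\theta_1:=Q^{-11/2}\log N.
\]

\begin{lemma}[Pairs of small coordinates]
\label{lem:pairs}
With probability $1-o(1)$, for all $x\in\mathcal T$, all nonzero
$s\in\mathbb Z_N$, and both $b\in\{a_1,2\theta_1\}$,
\[
    |\{r:|(g*x)_r|\leq b,\ |(g*x)_{r+s}|\leq2\theta_1\}|\leq CNbQ^{-9/2}\log N.
\]
\end{lemma}

\begin{proof}
On the event $\|g\|_\infty\leq2\sqrt{\log N}$, Maurey's method and Hoeffding's
inequality give, for each $x\in\mathcal T$, an average $y$ of
$\lceil CKa_1^{-2}\log^2N\rceil$ elements of $\{0,\pm3\sqrt Ke_j\}$ with
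\[
    \|g*(x-y)\|_\infty\leq a_1,\qquad\|x-y\|_2\leq1/4.
\]
The set of all such averages is deterministic. Since $K/a^2\leq Cm/\log N$,
there are at most $e^H/N$ pairs $(y,s)$, where $H:=CmQ^{-6}\log^2N$.

Fix such a pair with $\|y\|_2\geq1/2$, and let $y'_j:=y_{j+s}$. We have
\[
    \|y\|_\infty\geq\frac{\|y\|_2^2}{\|y\|_1}
    \geq\frac{\|y\|_2}{6\sqrt K}\geq\frac1{12\sqrt K}.
\]
Every coset of the subgroup generated by $s$ has at least $100K$ elements, so
it contains an index with $|y_j|\leq3/(100\sqrt K)\leq\|y\|_\infty/2$.
Telescoping along the coset of a largest entry gives
\[
    \tfrac34\|y\|_\infty^2\leq\sum_j|y_j^2-y_{j+s}^2|\leq\|y-y'\|_2\|y+y'\|_2.
\]
The covariance of $Y_r:=((g*y)_r,(g*y)_{r+s})$ has eigenvalues
$\frac12\|y\pm y'\|_2^2$. Its determinant is thus at least $c\|y\|_2^4/K^2$,
and its trace is $2\|y\|_2^2$. Hence $Y_r$ has density at most $CK$, and the
smaller eigenvalue is at least $c/K^2$. The joint covariance of $(Y_r)_r$ has
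norm at most $18K$, so Lemma~\ref{lem:bl} applies with $p=CK^3$.

Take $F_r$ to be the indicator of $[-2b,2b]\times[-3\theta_1,3\theta_1]$.
Every row counted in the statement has $Y_r$ in this rectangle, since
$a_1\leq\min\{b,\theta_1\}$. A union bound over $(y,s)$ bounds the count by
\[
    CNKb\theta_1+CK^3H\leq CNbQ^{-9/2}\log N,
\]
where we used $K\leq Q$ and $m\leq Na\leq NbQ^{-3}$.
\end{proof}

The next proposition gives the Chernoff bound that would hold if the points
$(g*x)_r/a$ formed a Poisson process of intensity $m/2$ with independent
Gaussian marks. The coefficient $1$ in front of $H$ is what determines the
sharp constant.

\begin{proposition}[Poisson bound]
\label{prop:poisson}
Fix $d,B\geq1$. Let $\mathcal P$ be a deterministic finite family of tuples
$(x,z_1,\ldots,z_d,F,H)$ with $\sum_{\mathcal P}e^{-H}\leq1/N$. Assume that
each tuple satisfies $0\leq H\leq Bm$ and the following conditions.
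\begin{enumerate}
\item[(a)] The vectors $x,z_1,\ldots,z_d$ have disjoint supports and $\ell_1$
norms at most $3\sqrt K$. Moreover, $|\|x\|_2-1|\leq Ba$ and
$\sigma_i:=\|z_i\|_2/a\leq B$.
\item[(b)] The function $F:\mathbb R\times\mathbb R^d\to\mathbb R$ is
$B$-Lipschitz, and $|F(t,u)|\leq B\sum_{i=0}^de^{-|t+u_1+\cdots+u_i|}$.
\end{enumerate}
Write $X_r:=(g*x)_r/a$ and $Y_r:=((g*z_i)_r/a)_{i=1}^d$. With probability
$1-o(1)$, every tuple satisfies
\[
    \sum_rF(X_r,Y_r)\leq
    \frac m2\int_{\mathbb R}\E[e^{F(t,\sigma_1Z_1,\ldots,\sigma_dZ_d)}-1]\d t+H+o(m).
\]
\end{proposition}

\begin{proof}
Write $g=\alpha g'+\theta g''$, where $g',g''$ are independent standard Gaussian
vectors and $\alpha:=\sqrt{1-\theta^2}$. Define $Y'_r$ like $Y_r$, with $g'$ in
place of $g$. Let $\mu_r:=\alpha(g'*x)_r$ and $\rho:=\log^4N$. We intersect
finitely many events below. Each has probability $1-o(1)$ and covers all tuples.

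\emph{Step 1: isolated rows.}
Let $T_0:=\{r:|\mu_r|\leq\theta_1\}$. We have
$\|\theta g''*x\|_\infty\leq3\theta\sqrt K\|g''\|_\infty\leq\theta_1/2$, so
\[
    \{r:|(g*x)_r|\leq a_1\}\subset T_0\subset\{r:|(g*x)_r|\leq2\theta_1\}.
\]
The circulant matrix $\Gamma:=C_xC_x^*$ has absolute row sums at most $9K$.
Call $r$ \emph{crowded} if
$\sum_{r'\in T_0\setminus\{r\}}|\Gamma_{rr'}|>1/\log N$. Sum the bound of
Lemma~\ref{lem:pairs} over $s$ with weights $|\Gamma_{0s}|$. This shows that at
most $CNbQ^{-7/2}\log^2N$ crowded rows have $|(g*x)_r|\leq b$. The two choices
of $b$ give
\begin{equation}
\label{eq:crowded}
    |\{r\text{ crowded}:|X_r|\leq\rho^2\}|=o(m),
    \qquad
    |\{r\in T_0:r\text{ crowded}\}|=o(N\theta).
\end{equation}
Let $T$ be the set of uncrowded $r\in T_0$ with $\|Y'_r\|_\infty\leq\rho$. For
each tuple, $T$ is determined by $g'$.

\emph{Step 2: freezing the marks.}
The vector $z_i/a$ has $\ell_1$ norm at most $\sqrt m$ and Euclidean norm at
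most $B$. Apply Theorem~\ref{thm:local} to $z_i/(a\sqrt m)$ with
$\epsilon=\rho/(2\sqrt m)$. It bounds the number of rows with
$\|Y_r\|_\infty>\rho$ by
\[
    2dN\Pr[B|Z|\geq\rho/2]+Cm\rho^{-2}\log^6N=o(m).
\]
The same argument applies to $g'$ and to $g-g'$, whose entries are independent
Gaussians with a common standard deviation of at most $2\theta$. Thus only
$o(m)$ rows have $\|Y'_r\|_\infty>\rho$ or $\|Y_r-Y'_r\|_\infty>2\theta\rho$.
We claim that
\begin{equation}
\label{eq:freeze}
    \sum_rF(X_r,Y_r)=\sum_{r\in T}F(X_r,Y'_r)+o(m).
\end{equation}
Since $F$ is bounded, we may discard these exceptional rows and the first set
in Eq.~\eqref{eq:crowded}. A remaining row with $|X_r|>\rho^2$ contributes
$O(e^{-\rho})$ to either side by (b). The other remaining rows lie in $T$, and
by Eq.~\eqref{eq:smallball} there are $O(m\rho^2)$ of them. For each, the two
terms differ by $O(\theta\rho)$. This proves Eq.~\eqref{eq:freeze}.

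\emph{Step 3: the conditional Chernoff bound.}
Given $g'$, the vector $(aX_r)_{r\in T}$ is Gaussian with mean
$(\mu_r)_{r\in T}$ and covariance $\theta^2\Gamma_{T\times T}$. No row of $T$
is crowded, so Gershgorin's theorem allows $p=1+2/\log N$ in
Lemma~\ref{lem:bl}. Let $\varphi$ be the density of
$\mathcal N(0,\theta^2\|x\|_2^2)$, and let $G(u):=\int(e^{F(t,u)}-1)\d t$. By
(b), $|G|\leq C$. A union bound over $\mathcal P$ gives
\begin{align}
    \sum_{r\in T}F(X_r,Y'_r)
    &\leq a\sum_{r\in T}\int(e^{F(t,Y'_r)}-1)\varphi(at-\mu_r)\d t+pH\notag\\
    &=a\sum_{r\in T}\varphi(\mu_r)G(Y'_r)+H+o(m)\notag\\
    &=a\sum_{r\in\mathbb Z_N}\varphi(\mu_r)G(Y'_r)+H+o(m).\label{eq:chernoff}
\end{align}
The first equality uses $H\leq Bm$, $|\varphi'|\leq C\theta^{-2}$, and
$\int|t||e^{F(t,Y'_r)}-1|\d t\leq C\rho$ for $r\in T$. The error from freezing
the density is thus $O(Na^2\rho\theta^{-2})=o(m)$. For the second equality,
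$\varphi(\mu_r)\leq1/N$ outside $T_0$. The set $T_0\setminus T$ has
$o(N\theta)$ elements by Eq.~\eqref{eq:crowded} and Step~2, and each
contributes $O(a/\theta)$.

\emph{Step 4: identifying the intensity.}
Theorem~\ref{thm:local} implies
\begin{equation}
\label{eq:char}
    \frac1N\sum_re^{i(g'*h)_r}=e^{-\|h\|_2^2/2}+O(Q^{-7})
    \qquad\text{for all }\|h\|_1\leq Q^{34}.
\end{equation}
To see this, let $f$ be $\cos$ or $\sin$, and let $I_k:=\{f\geq kQ^{-7}\}$ for
integers $|k|\leq Q^7+1$. The $Q^{-7}$-neighborhood of $I_k$ lies in $I_{k-1}$.
Apply the theorem to $Q^{-34}h$ and $Q^{-34}I_k$ with $\epsilon=Q^{-41}$ and
$\eta=Q^{-7}$. Its additive error is $CQ^{89}\log^6N\leq NQ^{-7}$. Summing over
$k$ with weight $Q^{-7}$ proves Eq.~\eqref{eq:char}.

Consider the positive measure $\nu:=N^{-1}\sum_r\varphi(\mu_r)\delta_{Y'_r}$.
For fixed $\omega\in\mathbb R^d$, put $h_s:=\alpha sx+\sum_j\omega_jz_j/a$.
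Then
\[
    \int e^{i\langle\omega,u\rangle}\d\nu(u)
    =\frac1{2\pi}\int e^{-\theta^2\|x\|_2^2s^2/2}\,
        \frac1N\sum_re^{i(g'*h_s)_r}\d s
    =\frac{e^{-\sum_j\sigma_j^2\omega_j^2/2}}{\sqrt{2\pi}}+o(1).
\]
The first equality is Fourier inversion for $\varphi$. In the second, the range
$|s|>\theta^{-2}$ is negligible. On the remaining range
$\|h_s\|_1\leq Q^{34}$, so Eq.~\eqref{eq:char} applies, with total error
$O(Q^{-7}/\theta)=o(1)$. The main term is computed from
$\|h_s\|_2^2=\alpha^2s^2\|x\|_2^2+\sum_j\sigma_j^2\omega_j^2$, which holds
because the supports are disjoint.

Taking the geometric mean of the two bounds in (b) gives
$|G(u)-G(u')|\leq C\|u-u'\|_2^{1/2}$. It follows that, uniformly over tuples,
\[
    \int G\d\nu=(2\pi)^{-1/2}\E[G(\sigma_1Z_1,\ldots,\sigma_dZ_d)]+o(1).
\]
Indeed, any sequence of counterexamples has a subsequence along which the
$\sigma_j$ converge and $G$ converges locally uniformly, by Arzel\`a--Ascoli.
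L\'evy's continuity theorem then gives a contradiction. Since
$Na/\sqrt{2\pi}=m/2$, Eq.~\eqref{eq:freeze} and Eq.~\eqref{eq:chernoff} prove
the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Theorem~\ref{thm:general}(ii), it suffices to show that $m_K(g)\leq m$ with
probability $1-o(1)$. Consider any $w\in\Delta\mathbb Z^N$ satisfying
Eq.~\eqref{eq:w}. Write $w=z_0+\cdots+z_{q-1}$, where $z_0$ contains the entries
of modulus at least $q\Delta$, and $z_i$ contains those of modulus
$(q-i)\Delta$ for $i\geq1$. Let
\[
    k_i:=\|z_i\|_0,\qquad\beta_i:=\frac M{q-i},\qquad
    \sigma_i^2:=\frac{\|z_i\|_2^2}{a^2}=\frac{(q-i)^2k_i}{ML},
\]
where $\sigma_i$ is defined only for $i\geq1$. The last condition in
Eq.~\eqref{eq:w} reads $\sum_i(q-i)k_i\leq(1+o(1))L$. Together with
Eq.~\eqref{eq:balance}, it gives
\begin{equation}
\label{eq:budgets}
    \sum_{i\geq1}\beta_i\sigma_i^2\leq1+o(1),
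    \qquad
    \sum_{i\geq0}\frac{k_i\ell}{\beta_i}\leq(1+o(1))\frac{K\ell}{a^2}
    =\frac{m}{6(1+\kappa)^3}+o(m).
\end{equation}
In particular, the $\sigma_i$ are bounded and $\|z_0\|_2=1+O(a)$. Given $k_i$,
the number of choices for $z_i$ is at most
\begin{equation}
\label{eq:count}
    \binom N{k_i}2^{k_i}\binom{\lfloor3L\rfloor}{k_i}\leq\exp(k_i\ell+o(m)).
\end{equation}
The three factors count supports, signs, and moduli, and the inequality uses
$k_i\leq3L=o(m)$.

We choose test functions by a backward recursion of the kind used for spin
glasses~\cite{gue03}. Let $\zeta:=M^{-1/4}$, and define
\[
    \Phi_{q-1}(t):=\tfrac12(1-|t|/\zeta)_+,
    \qquad
    \Phi_{i-1}(t):=\beta_i^{-1}\log\E[e^{\beta_i\Phi_i(t+\sigma_iZ)}].
\]
These functions depend on $w$ only through the profile $(k_0,\ldots,k_{q-1})$.
By induction, each takes values in $[0,1/2]$, is $(2\zeta)^{-1}$-Lipschitz, and
is at most $Ce^{-|t|}$. For $0\leq j<q$, set
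\[
    F_j(t,u):=\beta_0\Phi_0(t)
    +\sum_{i=1}^j\beta_i\big(\Phi_i(t_i)-\Phi_{i-1}(t_{i-1})\big),
    \qquad t_i:=t+u_1+\cdots+u_i.
\]
Integrating out $Z_j,\ldots,Z_1$ in turn gives
$\E[e^{F_j(t,\sigma_1Z_1,\ldots,\sigma_{q-1}Z_{q-1})}]=e^{\beta_0\Phi_0(t)}$.

Apply Proposition~\ref{prop:poisson} with $d=q-1$ to the tuples
$(z_0,z_1,\ldots,z_j,0,\ldots,0,F_j,H)$, taken over all profiles, all $j$, and
all possible $(z_0,\ldots,z_j)$. There are at most $N^q$ profiles, so by
Eq.~\eqref{eq:count} we may take $H=\ell\sum_{i\leq j}k_i+o(m)$. Define
\[
    S_i:=\sum_r\Phi_i\Big(\frac{(g*(z_0+\cdots+z_i))_r}{a}\Big),
    \qquad
    S_{-1}:=\frac m{2\beta_0}\int(e^{\beta_0\Phi_0(t)}-1)\d t.
\]
With probability $1-o(1)$, for every $w$ and every $0\leq j<q$,
\[
    \sum_{i=0}^j\big(\beta_i(S_i-S_{i-1})-k_i\ell\big)\leq o(m).
\]
Add these $q$ inequalities and divide by $M$. The $i$-th term receives weight
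$(q-i)/M=1/\beta_i$, so the sum telescopes to
\begin{equation}
\label{eq:telescope}
    S_{q-1}\leq S_{-1}+\sum_i\frac{k_i\ell}{\beta_i}+o(m)
    \leq\frac m2\Big(1+\frac1M\Big)\int\Phi_0(t)\d t+\frac m{6(1+\kappa)^3}+o(m).
\end{equation}
The second inequality uses $\beta_0=1/M$ and Eq.~\eqref{eq:budgets}.

To bound the integral, let $\mathcal H_sf(t):=\sup_y\{f(y)-(t-y)^2/(2s)\}$, with
$\mathcal H_0f:=f$. The dual form of Talagrand's Gaussian transportation
inequality~\cite{tal96,bg99} states that
$\log\E[e^{f(Z)}]\leq\E[\mathcal H_1f(Z)]$ for bounded continuous $f$. After
rescaling, it gives
\[
    \Phi_{i-1}(t)\leq\E[\mathcal H_{\beta_i\sigma_i^2}\Phi_i(t+\sigma_iZ)].
\]
Apply $\mathcal H_s$ to both sides, move the supremum inside the expectation,
and integrate in $t$. Since $\mathcal H_s\mathcal H_{s'}=\mathcal H_{s+s'}$, we
obtain $\int\mathcal H_s\Phi_{i-1}\leq\int\mathcal H_{s+\beta_i\sigma_i^2}\Phi_i$.
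Iterating, with $s_*:=\sum_{i\geq1}\beta_i\sigma_i^2$, yields
\begin{equation}
\label{eq:integral}
    \int\Phi_0(t)\d t\leq\int\mathcal H_{s_*}\Phi_{q-1}(t)\d t
    \leq\zeta+\frac23\sqrt{s_*}\leq\zeta+\frac23+o(1).
\end{equation}
The second inequality uses $\Phi_{q-1}\leq\frac12\mathbf 1_{[-\zeta,\zeta]}$,
and the third uses Eq.~\eqref{eq:budgets}.

Finally, suppose that recovery fails for some $\Omega$ of size $m$, and take $w$
from Lemma~\ref{lem:round}. Since $\Phi_{q-1}(t)\geq\frac12-|t|/(2\zeta)$,
Cauchy--Schwarz on $\Omega$ gives
\[
    S_{q-1}\geq\frac m2-\frac{3m}{2\zeta\sqrt M}=\frac m2(1-3\zeta).
\]
Combining this with Eq.~\eqref{eq:telescope} and Eq.~\eqref{eq:integral}, we get
\[
    \frac{1-3\zeta}2\leq\frac12\Big(1+\frac1M\Big)\Big(\zeta+\frac23\Big)
    +\frac1{6(1+\kappa)^3}+o(1).
\]
Because $\frac13+\frac1{6(1+\kappa)^3}<\frac12$, this is false when $M$ is large
in terms of $\kappa$ and $N$ is large. Hence $m_K(g)\leq m$ with probability
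$1-o(1)$.
\end{proof}

\begin{remark}[Fixed sparsity, arbitrary $N$]
\label{rem:fixed}
Lemma~\ref{lem:round} does not use the prime factors of $N$. If recovery fails,
it produces one of at most $(2N+1)^{3L}$ vectors $w$, with
$|(g*w)_r|\leq5a/\sqrt M$ on at least $m/2$ rows. By Lemma~\ref{lem:bl} with
$p=10K$ and a union bound, the number of such rows is, with probability
$1-o(1)$, at most
\[
    CmM^{-1/2}+CKL\log N\leq Cm\big(M^{-1/2}+KM(1+\kappa)^{-3}\big),
\]
where $C$ is universal. For fixed $K$, this is below $m/2$ once $M$ and then
$\kappa$ are large. Together with Theorem~\ref{thm:general}(ii), this gives
$m_K(g)\asymp_KN^{2/3}\log^{1/3}N$ with probability $1-o(1)$, with no condition
on the factorization of $N$.
\end{remark}

\end{document}
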